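# Shortest-Path Interdiction by Upgrading Edges with Any Weighted Symmetric Norm: An Almost-Linear-Time Approximation Scheme and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shortest-path interdiction by upgrading edges has been solved one norm at a time. We give one algorithm for all weighted symmetric norms on all directed graphs, including the double interdiction variant. Suppose that the graph has $m$ edges, that the data and $1/\varepsilon$ are polynomially bounded in $m$, and that an oracle returns values and subgradients of the norm. With high probability, the algorithm finds a feasible plan within a factor $1+\varepsilon$ of the minimum cost. It solves $\tilde O(\varepsilon^{-1/2})$ weighted $l_1$ instances on subdivisions of the graph, makes $\tilde O(\varepsilon^{-1/2})$ oracle queries, and runs in time $m^{1+o(1)}\varepsilon^{-1/2}+(\varepsilon^{-1}\log m)^{O(1)}$.

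The method accesses the feasible set only by minimizing separable convex functions. For ordered norms, $\tilde O(\varepsilon^{-1/3})$ such minimizations suffice, and any deterministic method that works for all polytopes needs $\Omega(\varepsilon^{-1/3})$. Finally, for one fixed ordered norm, the problem on trees is as hard as linear programming, both exactly and at high accuracy.

**Keywords:** network interdiction problem; double interdiction problem; upgrading edges; symmetric norm; ordered norm; oracle complexity

**MSC:** 90C27; 90C25; 90C35

## 1. Introduction

An interdictor who cannot delete the edges of a network may still be able to lengthen them. Fulkerson and Harding [2] and Golden [3] solved this problem for linear costs by minimum-cost flow. Zhang, Guan, and Pardalos [4] treated the weighted $l_1$ norm on trees. Li et al. [5] introduced double interdiction, which also constrains the sum of the root–leaf distances. Zhang and Li [1] gave $O(m\log m)$ algorithms for the weighted $l_\infty$ norm on trees, and work on individual norms continues [6].

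Zhang and Li ask for extensions beyond trees, and they observe that a change of norm usually calls for a new method. We show that, up to a factor $1+\varepsilon$, a method for the weighted $l_1$ norm is enough for every weighted symmetric norm.

Let $G=(V,E)$ be a directed graph with $m$ edges, in which every vertex is reachable from a root $v_1$. Let $Y\subseteq V\setminus\{v_1\}$ be a set of terminals. Each edge has a weight $w(e)\ge0$, an upper bound $u(e)\ge w(e)$, and a cost coefficient $c(e)>0$. Put $\Delta u=u-w$. A *plan* $\hat w$ has the *cost vector* $x_e=c(e)(\hat w(e)-w(e))$. The minimum-cost double shortest-path interdiction problem is

$$
\text{(MCDSPI)}\qquad
\begin{aligned}
\min\ &\|x\|\\
\text{s.t. }&\operatorname{dist}_{\hat w}(v_1,t)\ge D,\quad t\in Y,\\
&\textstyle\sum_{t\in Y}\operatorname{dist}_{\hat w}(v_1,t)\ge B,\\
&w\le\hat w\le u.
\end{aligned}\tag{1}
$$

On a tree whose terminals are the leaves, this is the problem MCDSPIT of [1]. If also $B=0$, it is MCSPIT.

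A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Examples are the $l_p$ norms, Orlicz norms, and *ordered norms* $\sum_i\omega_i|x|^\downarrow_i$. Here $\omega_1\ge\dots\ge\omega_m\ge0$, and $\downarrow$ denotes nonincreasing rearrangement. The *Gini norm* has $\omega_i=m+1-i$. Sums and maxima of symmetric norms are symmetric. Hamming distances are not norms and are not covered.

**Standing assumptions for Sections 2–4.** The numbers $w,u,D,B$ are integers, and the $c(e)$ are ratios of integers. All these integers, and $1/\varepsilon$, are at most $m^{O(1)}$, and $\varepsilon\le1/2$. An oracle returns the value and a subgradient of the norm, which is scaled so that the coordinate vectors have norm 1. Real arithmetic has unit cost, and $\tilde O$ hides powers of $\log m$.

**Table 1.** Earlier results and the results of this paper.

| Feasible set | Weighted norm | Result | Reference |
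|---|---|---|---|
| trees | $l_\infty$ | exact, $O(m\log m)$ | [1] |
| trees, $B=0$ | $l_1$ | exact, $O(m^2)$ | [4] |
| digraphs, one terminal | $l_1$ | exact, $m^{1+o(1)}$ | [3,7] |
| digraphs | any symmetric | $1+\varepsilon$, by $\tilde O(\varepsilon^{-1/2})$ $l_1$ instances | Section 3 |
| digraphs | any ordered | $1+\varepsilon$, by $\tilde O(\varepsilon^{-1/3})$ $l_1$ instances | Section 4 |
| arbitrary polytopes | Gini | $\Omega(\varepsilon^{-1/3})$ separable minimizations (deterministic) | Section 5.1 |
| trees, $B=0$ | Gini | as hard as linear programming | Section 5.2 |

The closest earlier work is of two kinds. Chen et al. [7] solve flow problems with separable convex costs, including $l_p$ norms, in almost-linear time; see also [8]. Symmetric norms are generally not separable. Chakrabarty and Swamy [9] approximate symmetric norms through $O(\varepsilon^{-1}\log m)$ sums of largest coordinates, and each such sum becomes separable once a threshold is fixed [10]. Together these suggest a cutting-plane method in $\tilde O(1/\varepsilon)$ dimensions, although we have not found one stated. The exponents $1/2$ and $1/3$ need further ideas.

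Several tools are borrowed:

- Section 2 uses iterative refinement, in the spirit of [11].
- Section 3 uses centroid cuts computed by sampling [12,13]. Its search distribution adapts the multiscale Laplace priors of Bayesian statistics [14] and reflects the known metric entropy of convex functions [15].
- Section 4 uses entropic smoothing of the assignment problem [16] and a line search as in geometric descent [17].
- Section 5 draws on chain constructions for oracle lower bounds [18], the freezing of large coordinates [19], and the hardness of equal-flow constraints [20,21].

Section 2 treats separable costs, Section 3 symmetric norms, and Section 4 ordered norms. Section 5 proves the lower bounds, and Section 6 lists what remains open.

## 2. Solving the Problem MCDSPI with Separable Costs

Shortest-path computations with the weights $u$ and $w$ decide whether (1) is infeasible or has optimal value zero. Assume that neither holds.

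Distances are concave in the weights, so the cost vectors of feasible plans form a polytope $K$. By integrality, some terminal distance must grow by at least $1/m$, and hence some edge weight by at least $1/m^2$. Thus, for a known $R=m^{O(1)}$,

$$K\subseteq[0,R]^m,\qquad \mathrm{OPT}:=\min_{x\in K}\|x\|\ge1/R.\tag{2}$$

We call an error *negligible* if the accuracy parameters can make it smaller than any prescribed inverse power of $m$.

**Definition 1.** A *separable call* specifies a convex function $\varphi$ whose derivative is nonnegative, polynomially bounded, and Lipschitz with a polynomially bounded constant $L$. It returns $x\in K$ that minimizes $\sum_e\varphi(x_e)$ up to a negligible error $\delta$.

Let $y_e=\varphi'(x_e)$. Comparing $x$ with $x+\gamma(x'-x)$ for $0<\gamma\le1$ gives

$$\langle y,x'-x\rangle\ge-\delta/\gamma-\gamma LmR^2/2\qquad(x'\in K).\tag{3}$$

For $\gamma=\sqrt\delta$, the right-hand side is negligible.

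We use two known results for polynomially bounded integer data. A minimum-cost flow can be computed in $m^{1+o(1)}$ time [7]. Single-source shortest paths with negative weights and no negative cycle can be computed in $\tilde O(m)$ time [22]. Both bounds hold with high probability.

**Lemma 1.** *The weighted $l_1$ case of (1) with integer costs can be solved exactly in $m^{1+o(1)}$ time with high probability.*

**Proof.** Write $z=\hat w-w$, so that $0\le z\le\Delta u$. The plan is feasible exactly when some $\pi\ge0$ with $\pi(v_1)=0$ satisfies

$$\pi(j)-\pi(i)\le w(e)+z(e)\ \ (e=(i,j)\in E),\qquad \pi(t)\ge D\ \ (t\in Y),\qquad \Pi:=\sum_{t\in Y}\pi(t)\ge B.$$

Drop the last constraint and minimize $\langle c,z\rangle-\gamma\Pi$ for some $\gamma\ge0$. This is the dual of a minimum-cost flow problem. Edge $e$ gives an arc of cost $w(e)$ and capacity $c(e)$, and an uncapacitated arc of cost $u(e)$. The lower bounds on $\pi$ give arcs into the root, and the root sends $\gamma$ units to each terminal. Shortest paths in an optimal residual network yield an integral optimal $\pi$.

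If the solution for $\gamma=0$ has $\Pi\ge B$, we are done. For $\gamma>\langle c,\Delta u\rangle$, an integral optimum maximizes $\Pi$, so it has $\Pi\ge B$. The optimal value is piecewise linear in $\gamma$, and its breakpoints have polynomially bounded denominators. Hence $O(\log m)$ bisection steps give two solutions that are optimal at the same breakpoint, one with $\Pi<B$ and one with $\Pi\ge B$. Their convex combination with $\Pi=B$ is optimal for (1). □

**Theorem 1.** *A separable call can be answered by solving $O(\log m)$ weighted $l_1$ instances on subdivisions of $G$ with $O(m\log m)$ edges, and evaluating $\varphi'$ approximately at $\tilde O(m)$ points.*

**Proof.** Multiply $w,u,D,B$ by a large integer $Q=m^{O(1)}$. Raising edge $e$ by $z$ new units costs $\varphi(c(e)z/Q)$. Let $\gamma_k$ be the derivative of this function at the integer $k$, computed within $Q^{-3}$. Let $F_e$ be the continuous function with $F_e(0)=0$ and slope $\lceil Q^3\gamma_k\rceil+3(k+1)$ on $[k,k+1]$.

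These slopes are positive, integral, and nondecreasing. Up to an additive constant, $Q^{-3}F_e$ differs from the true cost by $m^{O(1)}/Q$. It therefore suffices to minimize $\sum_eF_e$.

Start from the full upgrade. If the current increase on $e$ is $z$, divide its range at the points $\lceil z\rceil+2^i-1$ and $\lfloor z\rfloor-2^i+1$ for $i\ge0$. Let $\tilde F_e$ agree with $F_e$ at $z$. On each piece, give it the slope that $F_e$ has on the unit interval of that piece farthest from $z$.

Then $\tilde F_e$ is convex and $\tilde F_e\ge F_e$. For almost every $y$ with $2y-z$ in the range, we have $\tilde F_e'(y)\le F_e'(2y-z)$ when $y>z$, and the reverse inequality when $y<z$. Integration gives

$$\tilde F_e\bigl((z+z')/2\bigr)\le\bigl(F_e(z)+F_e(z')\bigr)/2\quad\text{for every }z'\text{ in the range}.\tag{4}$$

Replace $e$ by a path of the same total weight, with one edge for each piece. The upgrade range of that edge is the length of the piece, and its cost coefficient is the slope. The resulting $l_1$ instance minimizes $\sum_e\tilde F_e$.

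The midpoint of the current plan and an optimal plan is feasible. By (4), the new plan therefore has at most half the previous optimality gap. After $O(\log m)$ repetitions, the gap is negligible. □

## 3. Solving the Problem MCDSPI with an Arbitrary Symmetric Norm

Sections 3 and 4 use $K$ only through (2) and separable calls. Each algorithm is run once for every power of two $M\in[1/R,2mR]$, with $K$ rescaled by $1/M$. We analyze the run in which

$$1/2\le\mathrm{OPT}\le1,$$

and we let $x^*$ be an optimal point. It suffices to obtain an additive error $O(\varepsilon)$.

### 3.1. Searching for a Convex or Concave Sequence

A *block* is a set of consecutive indices equipped with:

- increasing numbers $\rho_i$ that have the same integer part;
- numbers $s_i>0$ with $|\log_2(s_i/s_j)|\le|\rho_i-\rho_j|$;
- a scale $\sigma>0$.

Fix $J$ disjoint blocks. In coordinatewise inequalities, $\sigma$ is the scale of the block containing the coordinate.

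**Definition 2.** A vector $b$ is *admissible* if $|b|\le2\sigma$ and, on each block, there are nonincreasing numbers $\tau_i\ge0$ with $s_i\tau_i\le\sigma$ and

$$|b_j-b_i-\tau_i(s_j-s_i)|\le(\tau_i-\tau_j)\,|s_j-s_i|\qquad(i<j).\tag{5}$$

Let $N=2^{\ell_0}\ge\max\{16,J\}$. A *cell of level $\ell$* is a nonempty class of indices in one block that share the value $\lfloor2^\ell\rho_i\rfloor$. We use all cells of level $\ell_0$. For $\ell_0<\ell\le3\ell_0$, we use the cells whose parent has at least two indices.

A used cell of level $\ell$ with first index $j$ defines two vectors supported on that cell. Their entries are $\sigma$ and $\sigma2^\ell(s_i-s_j)/s_j$, respectively, and both are bounded by $\sigma$ in absolute value. Let $\Psi$ be the matrix with these $d\le4JN^3$ columns.

A Laplace variable of scale $\beta$ has density $e^{-|t|/\beta}/(2\beta)$. Let $\zeta\in\mathbb R^d$ have independent Laplace coordinates, with scale $N^{-3}$ at level $\ell_0$ and scale $2^{-\ell}/N$ at each level $\ell>\ell_0$. Put $\xi=\Psi\zeta$. This random vector appears only in the analysis. Let $\mu$ be the same product law, except that the scale at level $\ell_0$ is 1.

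**The search procedure.** Start with $\Theta=[-3,3]^d$. Choose a point $\theta$ such that every open half-space bounded by a hyperplane through $\theta$ has between $1/4$ and $3/4$ of the mass $\mu(\Theta)$. *Propose* $z=\Psi\theta$.

A *cut* is a vector $g$, and it *retains* $b'$ if $\langle g,b'-z\rangle<0$. After a cut, keep in $\Theta$ only the points whose images under $\Psi$ are retained, and make a new proposal. If $\Psi^{\mathsf T}g=0$, then $\Theta$ becomes empty, and the last proposal is repeated from then on.

The centroid is a valid choice of $\theta$, because every half-space containing the centroid of a log-concave probability measure has mass at least $1/e$ [13]. With high probability, so is the average of polynomially many approximate samples [12,13].

A log-concave density on an explicit polytope can be sampled in time polynomial in the dimension, the number of inequalities, and the logarithms of the aspect ratio and the density ratio [13]. After $T$ cuts, a nonempty $\Theta$ retains at least a $4^{-T}$ fraction of its initial mass. Hence a point $\theta$ is found in time polynomial in $J$, $N$, and $T$. We assume below that all these choices succeed.

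**Lemma 2.** *There are $\kappa=O(N^{-2}\log N)$ and $T=O(JN\log N)$ with the following property. Every admissible $b$ determines a vector $\tilde b$ with $|\tilde b-b|\le2\sigma N^{-3}$ such that:*

*(a) $\Pr_\xi\bigl[\,|\tilde b+\xi-b|\le\kappa\sigma\,\bigr]\ge0.9$;*

*(b) whatever the first $T$ cuts are, $\Pr_\xi[\text{all of them retain }\tilde b+\xi]<1/2$.*

**Proof.** On a cell of level $\ell$ with first index $j$, define $b^\ell_i=b_j+\tau_j(s_i-s_j)$. Put $\tilde b=b^{3\ell_0}$. Within a block, $(\max s)(\max\tau)\le2\sigma$, so (5) gives the stated bound on $\tilde b-b$.

Expanding $b^{\ell_0}$ and the differences $b^\ell-b^{\ell-1}$ gives $\tilde b=\Psi\theta^*$. At level $\ell_0$, each coefficient is at most 2 in absolute value.

At a higher level $\ell$, consider a cell with first index $j$ whose parent has first index $i$. By (5), its two coefficients have total absolute value at most $3\cdot2^{-\ell}(\tau_i-\tau_j)(\max s)/\sigma$. Only one child of each parent can have $j\ne i$, and $\tau$ is monotone. Thus the coefficients of level $\ell$ in one block have total absolute value at most $6\cdot2^{-\ell}$.

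Compare the density of $\mu$ with that of $\theta^*+\zeta$. Each of the at most $2JN$ coordinates of level $\ell_0$ contributes a ratio of at least $e^{-2}N^{-3}$. Each higher level contributes a ratio of at least $e^{-6N}$ per block. Therefore, for every measurable set $\Theta$,

$$\mu(\Theta)\ge e^{-O(JN\log N)}\Pr[\theta^*+\zeta\in\Theta].\tag{6}$$

With probability at least $0.9$, every coordinate of $\zeta$ is bounded in absolute value by $\ln(10d)$ times its scale. In that event, $\theta^*+\zeta\in[-3,3]^d$ and $|\xi|\le4\sigma N^{-2}\ln(10d)$. This proves (a).

If (b) failed, the probability in (6) would be at least $0.4$ for the final region. That region has mass at most $(3/4)^T$, which is a contradiction for a suitable $T=O(JN\log N)$. □

### 3.2. The Algorithm

For $x\ge0$, let $S_k(x)$ be the sum of its $k$ largest entries, and let $S(x)=(S_1(x),\dots,S_m(x))$. Call a vector *sorted* if it is nonnegative and nonincreasing. For sorted $a$ and $P\in\mathbb R^m$, put

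$$[a,P]=\sum_k(a_k-a_{k+1})P_k,\qquad a_{m+1}=0.$$

This expression is nondecreasing in $P$, and $[a,S(x)]=\langle a,x^\downarrow\rangle$. Writing $\|\cdot\|_*$ for the dual norm, symmetry gives

$$\|x\|=\max\{[a,S(x)]:a\text{ sorted},\ \|a\|_*\le1\}.\tag{7}$$

Thus $S(x)\le S(x')$ implies $\|x\|\le\|x'\|$, and the same holds for the dual norm. Let $\mathbf 1_k$ be the indicator of the first $k$ coordinates. Averaging the $k$ largest entries shows that $S_k(x)\le k\|x\|/\|\mathbf 1_k\|$.

For $P\in\mathbb R^m$, put $P_0=0$. Let $\widehat P$ be the sorted vector for which $S(\widehat P)$ is the least nondecreasing concave majorant of $P_0,\dots,P_m$. The value $S_k(\widehat P)$ is the maximum of $\sum_j\lambda_jP_j$ over probability vectors with $\sum_j\lambda_jj\le k$. It is therefore convex in $P$.

We search for a pair $(P,Q)\in\mathbb R^m\times\mathbb R^m$. In each copy of $\mathbb R^m$, the blocks are $2^r\le k<2^{r+1}$, with $\rho_k=\log_2k$ and $s_k=k$. Put $\nu_r=\|\mathbf 1_{2^r}\|$. The scales are $2^{r+1}/\nu_r$ for $P$ and $2\nu_r$ for $Q$. Thus $J=2(\lfloor\log_2m\rfloor+1)$. Choose $N=\tilde O(\varepsilon^{-1/2})$ so that $2\kappa J\le\varepsilon$.

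Given a proposal $(P,Q)$, put $p=\widehat P$ and $q=\widehat Q$. For a negligible $\delta_0>0$, make the separable call with

$$\varphi'(t)=\sum_k(q_k-q_{k+1})\min\{1,\max\{0,(t-p_k)/\delta_0\}\}.\tag{8}$$

Let $x$ be the answer and $y_e=\varphi'(x_e)$. Define

$$\Lambda(P',Q')=(1+\varepsilon)\bigl(\|\widehat{P'}\|-\|p\|\bigr)+\langle\widehat{Q'},p\rangle-[y^\downarrow,P']-[x^\downarrow,Q']+\langle x,y\rangle.\tag{9}$$

By (7) and the convexity of $S_k(\widehat P)$, the function $\Lambda$ is convex.

**Algorithm 1** (arbitrary symmetric norm)

1. For each scale $M$, start the search procedure and repeat Steps 2–3 $T$ times.
2. For the proposal $(P,Q)$, make the call (8) and store its answer.
3. Cut with a subgradient of $\Lambda$ at $(P,Q)$.
4. Let $x^1,x^2,\dots$ be all stored answers, in their original scale. Find a probability vector $\lambda$ that approximately minimizes $\|\sum_s\lambda_s(x^s)^\downarrow\|$. Return $\sum_s\lambda_sx^s$.

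**Lemma 3.** *For every sorted $a$ with $\|a\|_*\le1$, some answer $x$ satisfies $\langle a,x^\downarrow\rangle\le\mathrm{OPT}+4\varepsilon$.*

**Proof.** Suppose not. We have $S_k(x^*)\le k/\|\mathbf 1_k\|$ and $S_k(a)\le\|\mathbf 1_k\|$. Hence $b=(S(x^*),S(a))+\kappa\sigma$ is admissible, with the entries of $(x^*)^\downarrow$ and $a$ as the numbers $\tau_i$.

By Lemma 2(a), with probability at least $0.9$ the pair $(P',Q')=\tilde b+\xi$ satisfies

$$S(x^*)\le P'\le S\Bigl((x^*)^\downarrow+4\kappa\sum_r\mathbf 1_{2^r}/\nu_r\Bigr),\qquad
S(a)\le Q'\le S\Bigl(a+4\kappa\sum_r\nu_r2^{-r}\mathbf 1_{2^r}\Bigr).$$

Each summand in the first sum has norm 1. Each summand in the second has dual norm at most 1. Both upper bounds are concave and nondecreasing in $k$, so they also bound the majorants. It follows that

$$\|\widehat{P'}\|\le\mathrm{OPT}+\varepsilon,\qquad\|\widehat{Q'}\|_*\le1+\varepsilon.$$

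Consider any round. Then $\langle\widehat{Q'},p\rangle\le(1+\varepsilon)\|p\|$ and $[x^\downarrow,Q']\ge\langle a,x^\downarrow\rangle$. Also $[y^\downarrow,P']\ge\langle y,x^*\rangle$, which by (3) is at least $\langle y,x\rangle$ up to a negligible error. Up to that error,

$$\Lambda(P',Q')\le(1+\varepsilon)(\mathrm{OPT}+\varepsilon)-\langle a,x^\downarrow\rangle<-\varepsilon.$$

At the proposal, we have $P\le S(p)$ and $Q\le S(q)$. The vectors $x$ and $y$ are ordered alike, so

$$\Lambda(P,Q)\ge\langle x^\downarrow-p,\ y^\downarrow-q\rangle\ge-m\delta_0q_1.$$

The last inequality holds because $\varphi'(t)\le q_k$ for $t\le p_k$, while $\varphi'(t)\ge q_k$ for $t\ge p_k+\delta_0$. Its right-hand side is negligible.

Thus $\Lambda(P',Q')<\Lambda(P,Q)$ in every round. By convexity, every cut retains $(P',Q')$. This contradicts Lemma 2(b). □

**Theorem 2.** *Under the standing assumptions, for every symmetric norm, Algorithm 1 finds with high probability a feasible plan of cost at most $(1+\varepsilon)\mathrm{OPT}$. It uses $\tilde O(\varepsilon^{-1/2})$ separable calls and $\tilde O(\varepsilon^{-1/2})$ queries to the norm. Apart from these queries, its total time is*

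$$m^{1+o(1)}\varepsilon^{-1/2}+(\varepsilon^{-1}\log m)^{O(1)}.$$

**Proof.** By Lemma 3, (7), and the minimax theorem, the minimum in Step 4 is at most $(1+8\varepsilon)\mathrm{OPT}$. The output lies in $K$ and satisfies

$$S\Bigl(\sum_s\lambda_sx^s\Bigr)\le S\Bigl(\sum_s\lambda_s(x^s)^\downarrow\Bigr).$$

Its norm is therefore no larger than the value found in Step 4.

There are $\tilde O(\varepsilon^{-1/2})$ rounds. In each round, multiplication by $\Psi$ and $\Psi^{\mathsf T}$, the two majorants, and the subgradient of $\Lambda$ require $\tilde O(m)$ time and one norm query. The function (8) is evaluated by binary search. Lemma 1 and Theorem 1 answer the call in $m^{1+o(1)}$ time. All sampling takes $(\varepsilon^{-1}\log m)^{O(1)}$ time.

For Step 4, raise every entry of each $(x^s)^\downarrow$ to at least $\varepsilon/(mR)$, and round it up to a power of $1+\varepsilon$. This increases the minimum by a factor $1+O(\varepsilon)$ and leaves $O(\varepsilon^{-1}\log m)$ distinct values in each vector.

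Vaidya's method [23] minimizes a polynomially bounded convex function on an $n$-dimensional simplex to negligible error. It uses $\tilde O(n)$ first-order evaluations and $(n\log m)^{O(1)}$ other operations. Here $n=\tilde O(\varepsilon^{-1/2})$. Using prefix sums, each evaluation costs one norm query and $O(m)+(\varepsilon^{-1}\log m)^{O(1)}$ time. Finally, replace $\varepsilon$ by a small constant multiple of itself. □

**Corollary 1.** *Under the same assumptions, the bounds of Theorem 2 also hold for the following problems.*

*(a) Given a polynomially bounded positive integer budget on $\|x\|$, respect the budget and obtain at least $1-\varepsilon$ times the largest possible increase of $\min_{t\in Y}\operatorname{dist}(v_1,t)$.*

*(b) Given polynomially bounded integer supplies and capacities in a directed network, find a feasible flow $f$ that minimizes $\|(c(e)f(e))_e\|$ within a factor $1+\varepsilon$.*

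**Proof.** (a) By integrality and concavity, the largest increase is zero or at least $m^{-O(1)}$. Bisect on $D$ over a grid of negligible mesh. Accept a value if Theorem 2 returns a plan within $1+\varepsilon$ times the budget, so that every attainable value is accepted. Divide the final upgrade by $1+\varepsilon$. By concavity, the increase shrinks by at most this factor.

(b) Unless the zero flow is feasible, (2) holds. In Theorem 1, represent the pieces by parallel arcs instead of paths. □

## 4. Solving the Problem MCDSPI with Ordered Norms

For an ordered norm, we combine cuts with descent steps. A gradient that gives little descent turns out to be insensitive to the perturbation $\xi$. This allows a smaller $N$.

Let $\omega_1=1$. Raising all weights to at least $\varepsilon/m$ changes the norm by a factor of at most $1+\varepsilon$, so assume $\omega_m\ge\varepsilon/m$. Put $\eta=\varepsilon/(1+\ln m)^2$ and $\eta_i=\eta/i$. Define the jointly convex function

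$$F(x,a,b)=\sum_ea_e+\sum_ib_i+\sum_{e,i}\frac{\eta_i}{m}\exp\Bigl(\frac{\omega_ix_e-a_e-b_i}{\eta_i}\Bigr),\qquad
\Phi(b)=\min_{x\in K,\ a\in\mathbb R^m}F(x,a,b).$$

Take $\rho_i=\log_2(i/\omega_i)$ and $s_i=\omega_i$, and form blocks according to the integer part of $\rho_i$. There are $J=O(\log m)$ blocks. A block with first index $r$ has scale $\sigma=1/r$, and all its indices are less than $2r$.

Let $\tau=(x^*)^\downarrow$ and $\omega_{m+1}=0$, and put

$$b_i^*=\sum_{k\ge i}\tau_k(\omega_k-\omega_{k+1}).$$

This vector satisfies (5), and $0\le b_i^*\le\omega_i\tau_i\le1/i$. It is therefore admissible. Let $\tilde b$ be the vector that Lemma 2 associates with it.

**Lemma 4.** *For all $x\ge0$, $a$, and $b$, we have $F(x,a,b)\ge\|x\|-\varepsilon$. If $N^3\ge4/\eta$, then $\Phi(\tilde b)\le\mathrm{OPT}+4\varepsilon$.*

**Proof.** Match each index $i$ with the coordinate of $x$ of rank $i$. Apply $(\eta_i/m)e^{t/\eta_i}\ge t-\eta_i\ln m$ to the matched terms, and discard the others. Since $\sum_i\eta_i\le\varepsilon/(1+\ln m)$, the first claim follows.

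For the coordinate $e$ of $x^*$ of rank $j$, put $a_e=\omega_j\tau_j-b_j^*$. Then $\sum_ea_e+\sum_ib_i^*=\mathrm{OPT}$. Monotonicity of $\tau$ gives $\omega_ix_e^*-a_e-b_i^*\le0$ for all $e$ and $i$. Since $|\tilde b_i-b_i^*|\le\eta_i$, we obtain $F(x^*,a,\tilde b)\le\mathrm{OPT}+4\sum_i\eta_i$. □

Minimizing over $a$ gives $\Phi(b)=\sum_ib_i+\min_{x\in K}\sum_e\varphi_b(x_e)$ for a convex function $\varphi_b$. At the minimizing $a$, the numbers

$$\pi_{ei}=m^{-1}\exp\bigl((\omega_ix_e-a_e-b_i)/\eta_i\bigr)$$

sum to 1 for each $e$. Hence $0\le\varphi_b'\le1$ and $\varphi_b''\le1/\eta_m$. One separable call therefore evaluates $\Phi$.

Put $n_i=\sum_e\pi_{ei}$. For fixed $x$, the function $\min_aF(x,a,\cdot)$ has gradient $(1-n_i)_i$ and Hessian at most $L=m/\eta_m$ times the identity. It majorizes the convex function $\Phi$, and touches it at $b$ when $x$ is optimal. Thus $\nabla\Phi(b)=(1-n_i)_i$ at an optimal $x$.

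For a $\delta$-optimal $x$, subtract the tangent plane of $\Phi$ from this majorant. The result is nonnegative, has an $L$-Lipschitz gradient, and is at most $\delta$ at $b$. So the computed gradient is within $\sqrt{2L\delta}$ of $\nabla\Phi(b)$, which is a negligible error.

Define

$$H(g)=\sum_i\frac{\eta_ig_i^2}{2(2+|g_i|)},\qquad b_i^+=b_i+\eta_i\ln\frac{1+n_i}{2}.$$

**Lemma 5.** *(a) If $g=\nabla\Phi(b)$, then $\Phi(b^+)\le\Phi(b)-H(g)$.*

*(b) There is an absolute constant $C$ such that, for every $g$ and $t>0$,*

$$\Pr\Bigl[\langle g,\xi\rangle\ge Ct\Bigl(\frac1{N^3}+\frac{H(g)}{\eta N^2}\Bigr)\Bigr]\le\frac43e^{-t}.$$

**Proof.** (a) Keep $x$ and $a$ fixed. Since $\ln t\le t-1$, the change in $F$ is

$$\sum_i\eta_i\Bigl(\ln\frac{1+n_i}2+\frac{2n_i}{1+n_i}-n_i\Bigr)\le-\sum_i\eta_i\frac{(1-n_i)^2}{2(1+n_i)}\le-H(g).$$

(b) Put $h=H(g)/\eta$, and let $h_I$ be the contribution of a cell $I$ to $h$. If its block starts at $r$, both columns of $I$ have inner product with $g$ at most $\gamma_I=r^{-1}\sum_{i\in I}|g_i|$ in absolute value. Cauchy–Schwarz gives $(r\gamma_I)^2\le4rh_I(2|I|+r\gamma_I)$, and hence

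$$\gamma_I^2\le16h_I|I|/r+16h_I^2.$$

At level $\ell_0$ we have $|I|\le r$, so $\sum_I\gamma_I^2=O((1+h)^2)$.

At a level $\ell>\ell_0$, the parent of $I$ has extreme indices $i<j$ with $j-i\le2^{1-\ell}i$. Thus $|I|\le2(j-i)\le4r/N$. On each such level, $\sum_I\gamma_I^2=O((1/N+h)^2)$.

Consequently, $\langle g,\xi\rangle$ is a sum of independent Laplace variables whose scales $\beta_k$ satisfy

$$\beta:=\Bigl(\sum_k\beta_k^2\Bigr)^{1/2}=O(N^{-3}+hN^{-2}).$$

If $\beta=0$, there is nothing to prove. Otherwise, its moment generating function at $1/(2\beta)$ is $\prod_k(1-\beta_k^2/(4\beta^2))^{-1}\le4/3$. Markov's inequality completes the proof. □

Choose $N=\tilde O(\varepsilon^{-1/3})$ with $N\ge\max\{16,J\}$ and $N^3\ge C'\eta^{-1}\log m$, where $C'$ is a sufficiently large constant.

**Algorithm 2** (ordered norm)

1. For each scale $M$, set $\bar b=0$ and $\Delta=m+1$, and perform Steps 2–5.
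2. Start a new search procedure.
3. Let $z$ be its current proposal. Minimize $\Phi$ on the segment $[\bar b,z]$ by bisection, obtaining $b$. Put $g=\nabla\Phi(b)$ and $\bar b=b^+$. If $H(g)\le\Delta/N$, cut with $g$.
4. Repeat Step 3 until there have been $T$ cuts or $2N$ steps without a cut.
5. If $\Delta>\varepsilon$, halve $\Delta$ and return to Step 2. Otherwise, store the answer of the call at $\bar b$.
6. Return the stored answer of least norm in the original scale.

**Theorem 3.** *Under the standing assumptions, for every ordered norm, Algorithm 2 finds with high probability a feasible plan of cost at most $(1+\varepsilon)\mathrm{OPT}$. It uses $\tilde O(\varepsilon^{-1/3})$ separable calls and polynomial additional time. With exact centroids, the reduction is deterministic and uses the same number of calls.*

**Proof.** Bisection on the sign of the directional derivative uses $O(\log m)$ calls. Up to negligible errors, it gives

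$$\Phi(b)\le\Phi(\bar b),\qquad\langle g,z-b\rangle\ge0.$$

All points have polynomially bounded entries, and there are polynomially many steps. The accumulated errors are therefore negligible compared with $\Delta$, and we omit them below.

We claim that a phase beginning with $\Phi(\bar b)-\Phi(\tilde b)\le2\Delta$ ends with this difference at most $\Delta$. The initial condition holds because $\Phi(0)\le m+1$ and $\Phi(\tilde b)\ge-\varepsilon$.

By Lemma 5(a), $\Phi(\bar b)$ never increases. If there are $2N$ steps without a cut, it decreases by $2\Delta$, which is more than we need.

Otherwise there are $T$ cuts. Suppose that $\Phi(b)-\Phi(\tilde b)>3\Delta/4$ at every cut. Convexity and the line search give

$$\langle g,\tilde b-z\rangle\le\langle g,\tilde b-b\rangle<-3\Delta/4.$$

Apply Lemma 5(b) with $t=\ln(3T)=O(\log m)$, and take a union bound. With probability at least $1/2$, all $T$ cuts satisfy

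$$\langle g,\xi\rangle\le CtN^{-3}(1+\Delta/\eta)\le\Delta/2.$$

Here we used $\Delta\ge\eta/2$ and the choice of $N$. In this event, all cuts retain $\tilde b+\xi$, contrary to Lemma 2(b). Hence some cut has $\Phi(b)-\Phi(\tilde b)\le3\Delta/4$, and the claim follows.

By Lemma 4, the last answer has norm at most $\mathrm{OPT}+7\varepsilon$. There are $O(\log m)$ scales, each with $O(\log m)$ phases of $\tilde O(N)$ calls. Rescaling $\varepsilon$ completes the proof. □

## 5. Lower Bounds

### 5.1. The Exponent 1/3 Is Optimal

The next bound concerns methods that, like Algorithms 1 and 2, work for arbitrary polytopes. We allow stronger calls than before. Each coordinate may have its own finite convex function, and an exact minimizer is returned.

**Theorem 4.** *Let $T\ge1$, $m=10T$, and $\varepsilon<10^{-4}T^{-3}$. No deterministic method making at most $T$ such calls finds, for every nonempty polytope $K\subseteq[0,3m]^m$, a point of $K$ whose Gini norm is within a factor $1+\varepsilon$ of the minimum.*

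**Proof.** Put $d=5T$ and $v_0=(2j-\tfrac12)_{j\le d}$. Let $Z=\{a\in[-2,2]^d:\langle v_0,a\rangle=0\}$. Identify $(a,b)\in Z\times Z$ with $x=(5j+a_j,\ 5j+b_j)_{j\le d}$. The $j$th pair receives the Gini weights $2j-1$ and $2j$, so

$$\|x\|=\Gamma+\tfrac12\|a-b\|_1,\qquad\Gamma=\sum_j10j(2j-\tfrac12)\le20d^3.\tag{10}$$

An adversary constructs orthonormal vectors $v_1,v_2,\dots$ orthogonal to $v_0$, starting with any such $v_1$. Put $u_s=v_1+\dots+v_s$ and

$$K_s=\{(a,b)\in Z\times Z:\ \langle v_1,b\rangle\ge1,\ \ \langle v_{i+1},b\rangle\ge\langle v_i,a\rangle\ \ (1\le i<s)\}.$$

Before call $s$, the adversary maintains that $\|u_s\|_\infty\le2$, and that all earlier answers lie in $K_s$ and satisfy $\langle v_s,a\rangle\le0$.

Let $W$ be the space of vectors that are orthogonal to $v_0,\dots,v_s$, are orthogonal to both parts of every earlier answer, and vanish wherever $|u_s|>1$. There are at most $s$ such coordinates. Therefore

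$$\dim W\ge d-(s+1)-2(s-1)-s\ge s+1.$$

For a unit vector $v\in W$, let $K(v)=K_s\cap\{\langle v,b\rangle\ge\langle v_s,a\rangle\}$. The point $(0,u_s+v)$ lies in $K_s$ and satisfies the new inequality strictly. Hence $K(v)$ depends continuously on $v$.

First suppose that the objective of the call is strictly convex. Its minimizer $(a(v),b(v))$ over $K(v)$ is then continuous in $v$. By the Borsuk–Ulam theorem, some unit $v\in W$ satisfies

$$\langle v_i,a(v)\rangle=\langle v_i,a(-v)\rangle\qquad(1\le i\le s).$$

The objective is a function of $a$ plus a function of $b$. Apart from $a\in Z$, the constraints involve $a$ only through these $s$ inner products. Strict convexity therefore gives $a(v)=a(-v)$. Replacing $v$ by $-v$ if necessary, we have $\langle v,a(v)\rangle\le0$.

For a general convex objective, add a vanishing multiple of the squared Euclidean norm and take a convergent subsequence. Continuity of $K(v)$ gives a unit vector $v$ and a minimizer with the same property.

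Set $v_{s+1}=v$ and return this minimizer. The definition of $W$ preserves all the invariants.

After $T$ calls, put $K'=K_{T+1}\cap\{\langle v_{T+1},a\rangle\le0\}$. All answers lie in $K'$, and answer $s$ is optimal over $K_{s+1}\supseteq K_{T+1}$. The answers are thus correct for both $K'$ and $K_{T+1}$. To be feasible for $K'$, the output must lie in $K'$.

On $K'$, adding the defining inequalities gives $\langle u_{T+1},b-a\rangle\ge1$, so $\|a-b\|_1\ge1/2$. However, $K_{T+1}$ contains $(u_{T+1},u_{T+1})$. By (10), the output exceeds the optimum of $K_{T+1}$ by a factor of at least $1+1/(80d^3)=1+10^{-4}T^{-3}$. □

Theorems 3 and 4 determine the deterministic number of separable calls for ordered norms up to logarithmic factors.

### 5.2. The Problem MCSPIT with the Gini Norm Contains Linear Programming

Consider a rational system

$$Az=b,\qquad z\in[-1,1]^n,\tag{11}$$

where $A$ has $k$ nonzero entries and no zero row or column. Scale the rows so that $|A_{ij}|<1$. We may assume that $|b_i|$ is at most the number of nonzero entries in row $i$, since otherwise the system is infeasible.

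**Theorem 5.** *In $O(k)$ arithmetic operations, one can construct a rational instance of MCSPIT with the weighted Gini norm on a tree with $m=O(k)$ edges, and a number $M^*\le4m^3$, with the following properties.*

*(a) Every feasible plan costs at least $M^*$, and cost $M^*$ is attained if (11) is solvable.*

*(b) A feasible plan of cost at most $M^*+\gamma$ yields $z\in[-1,1]^n$ with $\|Az-b\|_\infty=O(m^2\gamma)$.*

**Proof.** Each edge receives a label and a number $f(e)$, which is 1 unless specified. Each root–leaf path $P$ receives a target $\beta_P$. Attach the following subtrees to the root.

1. For each $j$, attach a path of two edges labeled $z_j$ and $\bar z_j$, with target 0.
2. For each nonzero $A_{ij}$, attach an edge labeled $\bar z_j$ if $A_{ij}>0$ and $z_j$ otherwise. Give it two child edges labeled $p_{ij}$ and $p'_{ij}$, with $f=|A_{ij}|$ and $f=1-|A_{ij}|$. Both targets are 0.
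3. For each row $i$, attach a path whose edges have the labels $p_{ij}$ of that row, with target $b_i$.

Suppose that values $X_e\le1$ depend only on the labels. The equations

$$\sum_{e\in P}X_e/f(e)=\beta_P\quad\text{for all }P\tag{12}$$

then give $\bar z_j=-z_j$, $p_{ij}=A_{ij}z_j$, and (11). Conversely, a solution of (11) gives such values in $[-1,1]$.

Number the labels $1,2,\dots$. Divide the Gini weights $1,\dots,m$, in increasing order, into consecutive groups whose sizes are the numbers of occurrences of the labels. Let $l(e)$ be the label number of $e$, and let $\alpha_e$ be the mean weight of its group. Set

$$c(e)=f(e)/\alpha_e,\qquad\Delta u(e)=(3l(e)\alpha_e+1)/f(e).$$

Put $w=0$ on inner edges. On the leaf edge of $P$, put

$$w=D-\beta_P-\sum_{e\in P}3l(e)\alpha_e/f(e),$$

where $D$ is large enough to make all these weights nonnegative.

For a plan with cost vector $x$, define $X_e=\alpha_e(x_e-3l(e))$. The upper bounds say that $X_e\le1$. The distance constraints say that

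$$\mathrm{sl}_P:=\sum_{e\in P}X_e/f(e)-\beta_P\ge0.$$

Assign to the edges of each label their own group of weights, in the best order. This gives

$$\|x\|\ge\sum_e\alpha_ex_e+\frac12\sum_{\{e,e'\}:\,l(e)=l(e')}|x_e-x_{e'}|,$$

with equality if $x$ is ordered consistently with the label numbers.

Let $f_P$ be the value of $f$ on the leaf edge of $P$. Since $f(e)=\sum_{P\ni e}f_P$, we have $\sum_eX_e=\sum_Pf_P(\beta_P+\mathrm{sl}_P)$. With $M^*=\sum_e3l(e)\alpha_e+\sum_ib_i$, it follows that

$$\|x\|\ge M^*+\sum_Pf_P\,\mathrm{sl}_P+\frac12\sum_{\{e,e'\}:\,l(e)=l(e')}|x_e-x_{e'}|.\tag{13}$$

A solution of (11) gives values satisfying (12) with $|x_e-3l(e)|\le1$. This is a feasible plan ordered by label, and its cost is $M^*$. Part (a) follows.

If the cost is at most $M^*+\gamma$, then (13) gives $f_P\,\mathrm{sl}_P\le\gamma$. It also shows that values $X_e$ with the same label differ by at most $2m\gamma$.

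Read $z_j$ from the path of type 1. That path gives $z_j\in[-1,1]$ and $|z_j+\bar z_j|\le\gamma$. In a subtree of type 2, multiplying the slack of the path through $p_{ij}$ by $f_P=|A_{ij}|$ gives $|p_{ij}-A_{ij}z_j|=O(m\gamma)$. Summing along the paths of type 3 proves (b). □

**Corollary 2.** *Consider MCSPIT with the weighted Gini norm on trees.*

*(a) A strongly polynomial exact algorithm would give one for linear programming with rational data.*

*(b) Suppose that, under the standing assumptions, a $(1+\varepsilon)$-approximation could be found in time $m^{1+o(1)}\varepsilon^{-o(1)}$. Then every solvable system (11) with polynomially bounded integer data could be solved to any inverse-polynomial residual in time $k^{1+o(1)}$.*

**Proof.** (a) Duality reduces linear programming to solving an integer system $Az=b$, $z\ge0$. By Cramer's rule, a solution, if one exists, lies in a box whose side is the product of the $l_1$ norms of the nonzero rows of $(A\ b)$. An affine change of variables gives (11). Apply Theorem 5 with $\gamma=0$.

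(b) Introduce variables equal to $z_j/2^i$ for $i=O(\log k)$. Each halving uses two equal variables whose sum is the preceding variable. Binary expansion then rewrites the system with $O(k\log k)$ nonzero coefficients, all equal to $\pm1/2$. The right-hand sides have a common, polynomially bounded denominator, and residuals change by a polynomial factor.

After the lengths are scaled, the tree of Theorem 5 satisfies the standing assumptions. A $(1+\varepsilon)$-approximation gives residual $O(m^5\varepsilon)$, so an inverse-polynomial $\varepsilon$ suffices. □

## 6. Conclusions and Further Research

For polynomially bounded data, interdiction with any weighted symmetric norm reduces, up to a factor $1+\varepsilon$, to a small number of weighted $l_1$ problems. The reduction only subdivides edges, so it preserves trees, series–parallel graphs, and planar graphs. On arbitrary directed graphs it gives an almost-linear-time approximation scheme. In contrast, an exact algorithm for all symmetric norms must be able to solve general linear programs, even on trees. The results are theoretical, and no computational experiments were performed.

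Three questions remain. For symmetric norms that are not ordered norms, we have not closed the gap between the exponents $1/3$ and $1/2$. Theorem 4 is proved only for deterministic methods and general polytopes, so randomization or network structure might improve on it. Finally, it would be useful to replace the sampling step by a simple deterministic update.

## Abbreviations

| Symbol | Meaning |
|---|---|
| MCDSPI | Minimum-cost double shortest-path interdiction on a directed graph |
| MCDSPIT, MCSPIT | The problem on trees, with and without the sum constraint |
| $K$, OPT | Set of feasible cost vectors; minimum norm over $K$ |
| $S_k(x)$ | Sum of the $k$ largest entries of $x$ |

## References

1. Zhang, Q.; Li, X. Minimum-cost shortest-path interdiction problem involving upgrading edges on trees with weighted $l_\infty$ norm. *Mathematics* **2025**, *13*, 3219.
2. Fulkerson, D.R.; Harding, G.C. Maximizing the minimum source-sink path subject to a budget constraint. *Math. Program.* **1977**, *13*, 116–118.
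3. Golden, B. A problem in network interdiction. *Nav. Res. Logist. Q.* **1978**, *25*, 711–713.
4. Zhang, Q.; Guan, X.C.; Pardalos, P.M. Maximum shortest path interdiction problem by upgrading edges on trees under weighted $l_1$ norm. *J. Glob. Optim.* **2021**, *79*, 959–987.
5. Li, X.; Guan, X.C.; Jia, J.H.; Pardalos, P.M. Double interdiction problem on trees on the sum of root-leaf distances by upgrading edges. *J. Glob. Optim.* **2025**, *92*, 951–972.
6. Zhang, Q.; Wang, Y.; Li, X.; Jia, J.; Guan, X.; Pardalos, P.M. The restricted inverse optimal value problem on shortest path under $l_\infty$ norm on trees. arXiv:2610.23710, 2026.
7. Chen, L.; Kyng, R.; Liu, Y.P.; Peng, R.; Probst Gutenberg, M.; Sachdeva, S. Maximum flow and minimum-cost flow in almost-linear time. In *Proc. FOCS*, 2022.
8. Kyng, R.; Meierhans, S.; Probst Gutenberg, M.; Sulser, A. A simpler and faster min-cost flow solver via min-ratio cycles from distance oracles. arXiv:2609.23852, 2026.
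9. Chakrabarty, D.; Swamy, C. Approximation algorithms for minimum norm and ordered optimization problems. In *Proc. STOC*, 2019.
10. Ogryczak, W.; Tamir, A. Minimizing the sum of the $k$ largest functions in linear time. *Inf. Process. Lett.* **2003**, *85*, 117–122.
11. Adil, D.; Kyng, R.; Peng, R.; Sachdeva, S. Iterative refinement for $\ell_p$-norm regression. In *Proc. SODA*, 2019.
12. Bertsimas, D.; Vempala, S. Solving convex programs by random walks. *J. ACM* **2004**, *51*, 540–556.
13. Lovász, L.; Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms* **2007**, *30*, 307–358; Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. In *Proc. FOCS*, 2006.
14. Agapiou, S.; Dashti, M.; Helin, T. Rates of contraction of posterior distributions based on $p$-exponential priors. *Bernoulli* **2021**, *27*, 1616–1642.
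15. Bronshtein, E.M. $\varepsilon$-entropy of convex sets and functions. *Sib. Math. J.* **1976**, *17*, 393–398.
16. Cuturi, M. Sinkhorn distances: Lightspeed computation of optimal transport. In *Proc. NIPS*, 2013.
17. Bubeck, S.; Lee, Y.T.; Singh, M. A geometric alternative to Nesterov's accelerated gradient descent. arXiv:1506.08187, 2015.
18. Woodworth, B.; Srebro, N. Tight complexity bounds for optimizing composite objectives. In *Proc. NIPS*, 2016.
19. Lovett, S.; Meka, R. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* **2015**, *44*, 1573–1582.
20. Itai, A. Two-commodity flow. *J. ACM* **1978**, *25*, 596–611.
21. Ding, M.; Kyng, R.; Zhang, P. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. In *Proc. ICALP*, 2022.
22. Bernstein, A.; Nanongkai, D.; Wulff-Nilsen, C. Negative-weight single-source shortest paths in near-linear time. In *Proc. FOCS*, 2022.
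23. Vaidya, P.M. A new algorithm for minimizing convex functions over convex sets. *Math. Program.* **1996**, *73*, 291–341.
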